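# A Short Proof of Finite Convergence for On-line BP Networks with Linearly Separable Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao, Wu and Yang proved that their on-line BP algorithm for a sigmoidal network with one hidden layer stops after finitely many updates, provided that the training patterns are linearly separable, the output weights stay positive, and the weight vector of one hidden neuron stays bounded. We give a short direct proof under the same assumptions. It also yields an explicit bound on the number of updates.

**Key words:** feedforward neural networks; on-line BP algorithm; finite convergence; linear separability.

**MSC(2000):** 68T01

## 1. Introduction

On linearly separable patterns, the perceptron rule makes only finitely many corrections [1, 2]. Gori and Maggini [3] stated a counterpart of this fact for on-line backpropagation (BP), but an error in their proof is reported in the appendix of [4]. Wu and Shao [5] treated the single-layer continuous perceptron. Shao, Wu and Yang [4] then proved finite convergence for a network with one hidden layer, assuming positive output weights and one bounded hidden weight vector. A later bound on the number of updates, due to Brutzkus et al. [6], concerns a different model, with leaky ReLU units, hinge loss and a fixed output layer.

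This note simplifies the proof in [4], the only proof of that theorem known to us. The difficulty is that the output neuron might saturate, making the updates arbitrarily small. In [4] this is handled by contradiction, through three lemmas. An expansion of the squared norm of the output weights gives a subsequence along which the input to the output neuron is bounded below. The stopping rule bounds that input above. The hidden weights are then shown to diverge along the subsequence.

We observe instead that one nonnegative scalar, the size of the error signal, drives both layers. The bounded hidden neuron makes these scalars summable. The output weights therefore move only a finite total distance, and the output neuron cannot saturate. No subsequence, norm expansion or argument by contradiction is needed.

Projecting an update onto a separating vector is the classical perceptron idea [2], and our one-step estimate is essentially inequality (11) of [4]. Summing a one-step estimate is also standard; see [7] for a recent use with a generalized perceptron algorithm. What we add is the use of this sum to control the output layer.

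Section 2 describes the network and the algorithm. Section 3 contains the proof, which relies on no result from the references.

## 2. Preliminaries

The setting is that of [4]. The network has $m$ inputs, $p$ hidden neurons with weight vectors $W_1,\dots,W_p\in\mathbb R^m$, and one output neuron with weight vector $V=(v_1,\dots,v_p)^T$. From an input $U\in\mathbb R^m$ it computes

$$a_i=W_i^TU,\qquad x_i=f(a_i)\qquad (1\le i\le p),$$

$$H=(x_1,\dots,x_p)^T,\qquad a_0=V^TH,\qquad x_0=f(a_0).$$

The activation $f:\mathbb R\to\mathbb R$ is differentiable. We need only two of the properties assumed in [4], both of which hold for $f=\tanh$.

**Property 1** $|f(x)|<1$ for all $x$.

**Property 2** For each $M>0$ there is $G_M>0$ such that $f'\ge G_M$ on $[-M,M]$. In particular, $f'>0$ everywhere.

The training set is $\{\xi^q,O^q\}_{q=1}^Q\subset\mathbb R^m\times\{\pm1\}$. It is presented as a sequence $\{U^k,d^k\}_{k=0}^\infty$ in which every pair occurs infinitely often, in any order. We write $\|\cdot\|$ for the Euclidean norm and put $R=\max_q\|\xi^q\|$.

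**Definition** *The training set is linearly separable if, for some $A\in\mathbb R^m$ and $C_1>0$,*

$$O^qA^T\xi^q\ge C_1,\qquad q=1,\dots,Q. \tag{1}$$

Fix $\varepsilon,\mu,\eta>0$. A superscript $k$ marks the weights at step $k$ and the quantities computed from them with input $U^k$. If $|d^k-x_0^k|<\varepsilon$, the weights are left unchanged. Otherwise we call $k$ an *update step*, and

$$W_i^{k+1}=W_i^k+\eta_i^k(d^k-x_0^k)f'(a_i^k)f'(a_0^k)v_i^kU^k,\qquad \eta_i^k=\mu/v_i^k, \tag{2}$$

$$V^{k+1}=V^k+\eta(d^k-x_0^k)f'(a_0^k)H^k. \tag{3}$$

Define the size of the error signal by

$$s_k=\begin{cases}|d^k-x_0^k|\,f'(a_0^k), & \text{if $k$ is an update step},\\ 0, & \text{otherwise.}\end{cases}$$

Then $s_k\ge0$. By Property 1, $d^k-x_0^k$ has the sign of $d^k$. So for every $k$ the algorithm reads

$$W_i^{k+1}=W_i^k+\mu s_kf'(a_i^k)\,d^kU^k, \tag{4}$$

$$V^{k+1}=V^k+\eta s_k\,d^kH^k. \tag{5}$$

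## 3. Finite convergence of the algorithm

We work under assumptions (III) and (IV) of [4], relabelled as follows.

**(A1)** $v_i^k>0$ for all $i$ and $k$.

**(A2)** There are an index $i_0$ and a constant $C>0$ such that $\|W_{i_0}^k\|\le C$ for all $k$.

**Lemma** *If (1), (A1) and (A2) hold, then*

$$\sum_{k=0}^\infty s_k\le S:=\frac{2C\|A\|}{\mu C_1G_{CR}}.$$

**Proof** By (A2), $|a_{i_0}^k|\le CR$, so $f'(a_{i_0}^k)\ge G_{CR}$. Also $d^kA^TU^k\ge C_1$ by (1). Take the inner product of (4) with $A$ for $i=i_0$, and sum over $k<n$. For every $n$ this gives

$$\mu C_1G_{CR}\sum_{k<n}s_k\le A^T\big(W_{i_0}^n-W_{i_0}^0\big)\le 2C\|A\|. \qquad\square$$

**Theorem** *If (1), (A1) and (A2) hold, then the algorithm (2)–(3) has at most*

$$N:=\frac{S}{\varepsilon G_B}$$

*update steps, where $B:=\sum_{i=1}^p|v_i^0|+p\eta S$. The weights are therefore eventually constant, and with these final weights the output on each $\xi^q$ differs from $O^q$ by less than $\varepsilon$.*

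**Proof** The entries of $H^k$ lie in $(-1,1)$, so (5) gives $|v_i^{k+1}-v_i^k|\le\eta s_k$. Hence, by the Lemma,

$$|a_0^k|\le\sum_{i=1}^p|v_i^k|\le\sum_{i=1}^p\big(|v_i^0|+\eta S\big)=B\qquad\text{for all }k.$$

Thus $s_k\ge\varepsilon G_B$ at every update step. Since $\sum_k s_k\le S$, there are at most $N$ such steps. Once the updates have ceased, each pattern is presented again and causes no update, so its error is less than $\varepsilon$. $\square$

**Remark 1** The proof does not use the oddness of $f$, or the limits of $f$ and $f'$ at infinity, which are also assumed in [4]. Assumption (A1) serves only to make the learning rates $\mu/v_i^k$ well defined and positive. If (4)–(5) is taken as the definition of the algorithm, (A1) can be omitted.

**Remark 2** Suppose that (1) and (A1) hold, but $\|W_{i_0}^k\|\le C$ is known only for $k\le n$. The same proof, with sums over $k<n$, shows that at most $N$ of the steps $0,\dots,n-1$ are update steps. The number $N$ does not depend on $i_0$ or $n$. So, for any $C>0$, if the algorithm makes more than $N$ updates, every hidden weight vector has by then had norm greater than $C$ at some step. This makes quantitative the practice, described in [4, Remark 2], of restarting when the hidden weights become large.
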